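\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hypertexnames=false]{hyperref}

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Drip}{D_{\mathrm{RIP}}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{abstract}
We determine the degree of the polynomial moments needed to recover a measure with $k$ atoms on the worst code in $S^{n-1}$ with minimal angle at least $\Delta$, for small $\Delta$. For positive measures, exact moments and $k\geq \pi/\Delta$, this degree has order $\Delta^{-1}\min\{n,\log k/\log(1/\Delta)\}$. In large dimension this is smaller, by a factor $\log(1/\Delta)$, than the bound given by coherence. For $n\geq 3$ and $\pi/\Delta\leq k\leq 1/(2\Delta^{2})$ the degree equals $\pi/\Delta+k\Delta/\pi+O(1+k^2\Delta^3)$, uniformly in $n$. For $k$ above an absolute constant we also find the order of the degree needed to recover signed measures by $\ell_1$ minimization and of the degree needed for the restricted isometry property. In particular, when $n\geq\Delta^{-2}\log k$, no choice of polynomials achieves that property on all such codes in a degree of smaller order than the Kostlan-Shub-Smale polynomials used by Garc\'ia, Hern\'andez, Junca and Velasco.
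\end{abstract}

\title[The degree needed for compressive sensing on spheres]{The degree of the moments needed for compressive sensing on spheres.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Let $C=\{q_1,\dots,q_N\}\subseteq S^{n-1}$ be a {\it $\Delta$-code}, that is, a finite set of unit vectors whose pairwise angles are at least $\Delta$. Any polynomials $f_1,\dots,f_m$ of degree at most $d$ define a {\it moment matrix of degree $d$} on $C$, with entries $M_{ij}=f_i(q_j)$. We identify vectors in $\RR^N$ with signed measures on $C$, and we say that $M$ {\it recovers} $c$ if $c$ is the unique solution of
\[\min\|z\|_1\text{ subject to $Mz=Mc$.}\]

Garc\'ia, Hern\'andez, Junca and Velasco~\cite{GHJV} proposed this program as a reconstruction procedure for truncated moment problems on spheres. They proved that $O(k\log(N/k))$ independent Kostlan-Shub-Smale polynomials of large enough degree give, with high probability, a restricted isometry constant $\delta_{2k}(M)<\sqrt2-1$. By a theorem of Cand\`es~\cite{Candes}, such a matrix recovers all measures with $k$ atoms. Their Gershgorin estimate shows that a degree of order $\Delta^{-2}\log k$ is large enough, whatever the dimension.

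In this article we ask: {\it How far can the degree be lowered, if the polynomials may be chosen freely, in any number, and with knowledge of the code?} There are three versions of this question. Consider the smallest $d$ such that every $\Delta$-code in $S^{n-1}$ has a moment matrix $M$ of degree $d$ which
\begin{enumerate}
\item recovers all positive measures with at most $k$ atoms;
\item recovers all signed measures with at most $k$ atoms;
\item satisfies $\delta_{2k}(M)<\sqrt2-1$.
\end{enumerate}
We denote these three degrees by $D_+(n,k,\Delta)\leq D_\pm(n,k,\Delta)\leq \Drip(n,k,\Delta)$. The first corresponds to the exact recovery problem of~\cite{GHJV}, and the third to the method used there. Throughout the article $n\geq 2$ and $0<\Delta\leq 10^{-3}$. The constants implicit in $O(\cdot)$ and $\asymp$ are absolute.

Two upper bounds for $D_\pm$, and hence for $D_+$, are available from earlier work. Kunis~\cite{Kunis} proved that polynomials of degree larger than $2.5\pi n/\Delta$ interpolate all functions on a set with separation greater than $\Delta$, and Kunis, M\"oller and von der Ohe~\cite{KMO} applied this to the recovery of measures. The second bound is $O(\Delta^{-1}\log k)$. It follows from the usual coherence argument with a well localized kernel, which Huang and Kakade~\cite{HK} used for Fourier measurements. Bounds of order $1/\Delta$ are known on the circle~\cite{CFG} and on $S^2$~\cite{BDF}. On the circle, Moitra~\cite{Moitra} showed that the threshold for good conditioning is asymptotic to $\pi/\Delta$.

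Our main result, proven in Section~\ref{Sec:Exact}, determines the order of $D_+$. It shows that in large dimension the coherence bound is not the truth.

\begin{theorem*}[{\bf A}] If $1\leq k\leq\pi/\Delta$ then $D_+(n,k,\Delta)=k$. If $k\geq \pi/\Delta$ then
\[D_+(n,k,\Delta)\asymp\frac1\Delta\min\left\{n,\ \frac{\log k}{\log(1/\Delta)}\right\}.\]
\end{theorem*}

The first sentence is elementary and is included for completeness. The second implies that degree $O(1/\Delta)$ suffices for as many as $\Delta^{-100}$ atoms, in every dimension. The lower bounds come from pairs of distinct probability measures, each with at most $k$ atoms, which have the same moments. They therefore apply to every reconstruction procedure.

The idea of the upper bound is as follows. If two measures with distant supports have the same moments, then the Hilbert function of either support must grow exponentially, at a rate proportional to the distance. Macaulay's theorem forbids such growth from lasting long when the support has few points.

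In Section~\ref{Sec:Second} we refine both steps and obtain two terms of an expansion, with their exact constants.

\begin{theorem*}[{\bf B}] If $n\geq3$ and $\pi/\Delta\leq k\leq 1/(2\Delta^2)$ then
\[D_+(n,k,\Delta)=\frac{\pi}{\Delta}+\frac{k\Delta}{\pi}+O\left(1+k^2\Delta^3\right).\]
\end{theorem*}

Thus the constant $\pi$ of the circle remains correct in all dimensions as long as $k=o(\Delta^{-2})$. For $k\leq\Delta^{-3/2}$ the degree is determined up to an additive constant. Up to the error term, the worst configurations are stacks of regular polygons near the equator of $S^2$.

Finally, in Section~\ref{Sec:RIP} we determine the order of the other two degrees.

\begin{theorem*}[{\bf C}] There is an absolute constant $k_0$ such that for $k\geq k_0$
\[D_\pm(n,k,\Delta)\asymp\frac{\min\{n,\log k\}}{\Delta}\]
and
\[\Drip(n,k,\Delta)\asymp\min\left\{\frac n\Delta,\ \frac{\sqrt{n\log k}}{\Delta},\ \frac{\log k}{\Delta^2}\right\}.\]
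\end{theorem*}

Here the upper bounds use standard tools and the main contribution is the lower bounds. When $k\geq\max\{k_0,\pi/\Delta\}$ and $n\geq\Delta^{-2}\log k$, the three degrees have the three different orders
\[\frac{\log k}{\Delta\log(1/\Delta)},\qquad\frac{\log k}{\Delta},\qquad\frac{\log k}{\Delta^2}.\]
In this range the degree in~\cite[Theorem B]{GHJV} is optimal, up to a constant, among all families of polynomials. The degree in the exact recovery result deduced from it can be divided by a factor of order $\Delta^{-1}\log(1/\Delta)$, and by no more.

Theorems A and B concern exact moments, and we make no claim of stability under noise at the degree $D_+$. We show in Corollary~\ref{Cor} that $O(k^2)$ polynomials of degree $2D_+$ are enough for recovery, and that degree $2D_++1$ is enough for separated atoms when no code is given.

\section{Preliminaries}

{\bf Notation.} We write $|x|$ for the Euclidean norm, $\|\cdot\|_{\HS}$ for the Hilbert-Schmidt norm and $t_+$ for $\max(t,0)$. We put $\rho:=2\sin(\Delta/2)$. Thus $\Delta/2\leq\rho\leq\Delta$, and two unit vectors form an angle at least $\Delta$ if and only if their distance is at least $\rho$. A signed measure {\it annihilates degree $d$} if it integrates every polynomial of degree at most $d$ to zero. The constant $\delta_k(M)$ is the smallest $\delta$ such that $(1-\delta)|c|^2\leq|Mc|^2\leq(1+\delta)|c|^2$ for all $c$ with at most $k$ nonzero entries. Spheres of smaller dimension are regarded as subsets of $S^{n-1}$.

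\subsection{Measures with equal moments}

\begin{lemma}\label{Lem:Pairs} The inequality $D_+(n,k,\Delta)>d$ holds if and only if some $\Delta$-code in $S^{n-1}$ carries probability measures $\mu,\nu$ with disjoint supports such that $\mu$ has at most $k$ atoms and $\mu-\nu$ annihilates degree $d$.
\end{lemma}
\begin{proof} Such measures have the same $\ell_1$ norm, and the same image under every moment matrix of degree $d$. Hence $\mu$ is not recovered.

Conversely, let $M$ be the matrix of all monomials of degree at most $d$ on some $\Delta$-code. Suppose that $c\geq0$ has at most $k$ nonzero entries and that $z\neq c$ satisfies $Mz=Mc$ and $\|z\|_1\leq\|c\|_1$. The constant monomial gives $\sum z_i=\|c\|_1\geq\|z\|_1$, so $z\geq0$. The positive part of $c-z$ is therefore supported in the support of $c$. The positive and negative parts have the same mass, and normalizing them gives $\mu$ and $\nu$.
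\end{proof}

\subsection{Hilbert functions of subsets of the sphere}

Let $X\subseteq S^{n-1}$ be finite and nonempty. Let $H(j)$ be the dimension of the space of restrictions to $X$ of polynomials of degree at most $j$. Put $h_0:=1$ and $h_j:=H(j)-H(j-1)$. Clearly $H(j)\leq\min\{|X|,\binom{j+n}{n}\}$.

\begin{lemma}\label{Lem:Macaulay} Let $j,r\geq1$ be integers. If $H(j)\leq\binom{j+r}{r}$ then
\[H(j+1)\leq\left(1+\frac r{j+1}\right)H(j)\leq\binom{j+1+r}{r}.\]
\end{lemma}
\begin{proof} The function $H$ is the Hilbert function of the homogeneous coordinate ring of $X$. Macaulay's theorem~\cite[Section 4.2]{BH} bounds $H(j+1)$ by a number which depends only on $j$ and $H(j)$, and which can be computed in any polynomial ring having at least $H(j)$ monomials of degree $j$. Namely, let $\mathcal O$ consist of the $H(j)$ lexicographically last monomials of degree $j$. Let $\mathcal O'$ consist of the monomials of degree $j+1$ all of whose divisors of degree $j$ lie in $\mathcal O$. Then $H(j+1)\leq|\mathcal O'|$.

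By hypothesis we may use $r+1$ variables. Give the pair $(x^\beta,x_ix^\beta)\in\mathcal O\times\mathcal O'$ the weight $\beta_i+1$. Each element of $\mathcal O'$ receives total weight $j+1$, and each element of $\mathcal O$ at most $j+r+1$. Hence $(j+1)|\mathcal O'|\leq(j+r+1)|\mathcal O|$.
\end{proof}

Macaulay's theorem also implies that the sequence $h$ is nonincreasing from any index with $h_i\leq i$. On a real sphere this range doubles. The improvement is what produces the exact second term in Theorem B.

\begin{lemma}\label{Lem:Real} If $h_i\leq 2i$ then $h_i\geq h_{i+1}\geq h_{i+2}\geq\cdots$. Consequently $h_i\geq\min\{2i+1,h_j\}$ whenever $i\leq j$.
\end{lemma}
\begin{proof} It suffices to prove that $i\geq1$ and $h_{i+1}>h_i$ imply $h_i\geq2i+1$. The sequence $h$ is the Hilbert function of $\RR[x_1,\dots,x_n]/J$, where $J$ is generated by the top degree forms of the polynomials vanishing on $X$. This ideal contains a positive definite quadratic form $Q$, a property which is preserved by real changes of coordinates.

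Choose generic real coordinates and use the reverse lexicographic order. Call a monomial {\it standard} if it is not in the initial ideal of $J$. There are $h_j$ standard monomials of degree $j$, and divisors of standard monomials are standard. We use two further facts from~\cite[Sections 15.7 and 15.9]{Eisenbud}:
\begin{enumerate}
\item (Galligo's theorem) A standard monomial remains standard when a factor $x_a$ is replaced by $x_b$ with $b>a$.
\item The standard monomials not divisible by $x_n$ form a basis of the graded ring $R':=\RR[x_1,\dots,x_n]/(J+(x_n))$.
\end{enumerate}

At most $h_i$ standard monomials of degree $i+1$ are divisible by $x_n$, so $R'_{i+1}\neq0$. We claim that $\dim R'_i\geq2$. Otherwise take a nonzero linear functional $\lambda$ on $R'_{i+1}$. The pairing $(l,f)\mapsto\lambda(lf)$ between linear forms and forms of degree $i$ has rank one. Its left kernel therefore consists of the linear forms vanishing at some nonzero $v\in\RR^n$. These generate the ideal of the line $\RR v$, so $\lambda$ is a nonzero multiple of evaluation at $v$. Then $\lambda(Q(x)\langle v,x\rangle^{i-1})\neq0$, which contradicts $Q\in J$.

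By the claim and (2), some standard monomial of degree $i$ is not divisible by $x_n$ and differs from $x_{n-1}^i$. In particular $n\geq 3$. By (1), the $i$ monomials $x_{n-2}x_{n-1}^ax_n^{i-1-a}$ and the $i+1$ monomials $x_{n-1}^ax_n^{i-a}$ are all standard.
\end{proof}

\subsection{Dense codes}

The Fej\'er kernel $K_\ell$ is the polynomial of degree $\ell-1$ defined by $K_\ell(\cos\theta)=\left(\frac{\sin(\ell\theta/2)}{\ell\sin(\theta/2)}\right)^2$. It satisfies $K_\ell(1)=1$ and, for unit vectors $x\neq y$,
\begin{equation}\label{Eq:Fejer}
0\leq K_\ell(\langle x,y\rangle)\leq\min\left\{1,\frac4{\ell^2|x-y|^2}\right\}.
\end{equation}
We fix the constants $\epsilon:=10^{-3}$, $R:=48/\epsilon^2$ and $k_0:=(3R)^2$, which we have not tried to optimize.

\begin{lemma}\label{Lem:Dense} Let $s\geq1$ and $0<\eta\leq\epsilon$. Let $B\subseteq S^s$ be maximal among the sets with pairwise distances at least $\eta$. Put $\ell:=\lceil\epsilon/\eta\rceil$, $d_0:=2s\ell$ and $g(x,y):=K_\ell(\langle x,y\rangle)^{2s}$, so that $g$ has degree at most $d_0$ in each argument. The following statements hold:
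\begin{enumerate}
\item $|B|\leq(3/\eta)^{s+1}$, and the polynomials of degree at most $2d_0$ on $S^s$ form a space of dimension less than $|B|/16$.
\item For $x\in B$ the set $U_x:=\{y\in B:|x-y|\leq R\eta\}$ has at most $k_0^s$ elements, and $\sum_{y\in B\setminus U_x}g(x,y)\leq1/3$.
\end{enumerate}
\end{lemma}
\begin{proof} By comparing volumes in $\RR^{s+1}$, a ball of radius $u\eta$ with $u\geq1$ contains at most $(3u)^{s+1}\leq(3u)^{2s}$ points of $B$. This gives the upper bounds on $|B|$ and $|U_x|$. Splitting $B\setminus U_x$ into dyadic shells and using \eqref{Eq:Fejer} we get
\[\sum_{y\in B\setminus U_x}g(x,y)\leq\sum_{i\geq0}(6\cdot2^iR)^{2s}\left(\frac4{\epsilon^24^iR^2}\right)^{2s}=\sum_{i\geq0}4^{-s(i+1)}\leq\frac13.\]

A cap of angular radius $\theta\leq\pi/2$ in $S^s$ has normalized area at most $\sin^s\theta$. By maximality the balls of radius $\eta$ centered in $B$ cover $S^s$, so $|B|\geq\eta^{-s}$. On the other hand, eliminating $x_{s+1}^2$ shows that the dimension in (1) is at most
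\[2\binom{4s\ell+s}{s}\leq(10e\ell)^s\leq\left(\frac{55\epsilon}\eta\right)^s<\frac{\eta^{-s}}{16}.\qedhere\]
\end{proof}

\section{Exact recovery of positive measures on spherical codes.}\label{Sec:Exact}

The next lemma converts the distance between two measures with equal moments into an inequality for a Hilbert function. We integrate a square times a linear factor, as in the bounds of Tiet\"av\"ainen~\cite{Tiet} and of Fazekas and Levenshtein~\cite{FL} on the covering radius of designs. Those arguments use the orthogonal polynomials of the ambient space. We use those of the unknown measure, and the ambient dimension then disappears.

\begin{lemma}\label{Lem:Key} Let $\mu,\nu$ be probability measures on $S^{n-1}$ whose supports are at distance at least $\rho$. Assume that $X=\supp(\mu)$ is finite and that $\mu-\nu$ annihilates degree $2L-1$. Then there are numbers $b_j\geq0$, with $b_{-1}=0$ and $b_{j-1}+b_j\leq h_j$ for $j\geq0$, such that
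\[\rho^2\sum_{j=0}^{L}h_j\phi_j^2\leq2\sum_{j=0}^{L-1}b_j(\phi_j-\phi_{j+1})^2\]
for all real $\phi_0,\dots,\phi_L$ with $\phi_L=0$.
\end{lemma}
\begin{proof} Let $V_j\subseteq L^2(\mu)$ be the space of polynomials of degree at most $j$, with $V_{-1}=0$. Let $W_j$ be the orthogonal complement of $V_{j-1}$ in $V_j$, which has dimension $h_j$, and let $\Pi_j$ be the orthogonal projection onto $W_j$. The operator $Y_i$ of multiplication by $x_i$ is self-adjoint and maps $V_j$ into $V_{j+1}$. Hence $\Pi_{j'}Y_i\Pi_j=0$ for $|j-j'|>1$. Define
\[b_j:=\sum_{i=1}^n\|\Pi_{j+1}Y_i\Pi_j\|_{\HS}^2.\]
Since $\sum_iY_i^2$ is the identity, $h_j=\sum_i\|Y_i\Pi_j\|^2_{\HS}\geq b_{j-1}+b_j$.

Choose polynomials $p_{j,1},\dots,p_{j,h_j}$ of degree at most $j$ which form an orthonormal basis of $W_j$. The operator $A:=\sum_{j<L}\phi_j\Pi_j$ has the kernel
\[A(x,y):=\sum_{j<L}\phi_j\sum_{a=1}^{h_j}p_{j,a}(x)p_{j,a}(y).\]
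For fixed $x\in X$ the polynomial $y\mapsto A(x,y)^2(2-2\langle x,y\rangle-\rho^2)$ has degree at most $2L-1$ and is nonnegative on $\supp(\nu)$. Its integral with respect to $\mu$ is therefore nonnegative. Integrating in $x$ we obtain
\[\rho^2\|A\|_{\HS}^2\leq\iint A(x,y)^2|x-y|^2\,d\mu(x)\,d\mu(y)=\sum_{i=1}^n\|Y_iA-AY_i\|_{\HS}^2.\]
The left side equals $\rho^2\sum h_j\phi_j^2$. The only blocks of $Y_iA-AY_i$ which can be nonzero are $(\phi_j-\phi_{j+1})\Pi_{j+1}Y_i\Pi_j$ for $0\leq j<L$ and the negatives of their transposes. This gives the right side.
\end{proof}

The following consequence needs no separation between the atoms of the same measure.

\begin{theorem}\label{Thm:Supports} Let $t:=\lceil2/\rho\rceil$ and let $r\geq1$ be an integer such that $r\geq n$ or $k\leq(t+1)^r$. Let $\mu,\nu$ be probability measures on $S^{n-1}$ such that $\mu$ is supported on at most $k$ points and $\mu-\nu$ annihilates degree $2(r+1)t-1$. Then their supports are at distance less than $\rho$.
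\end{theorem}
\begin{proof} Suppose otherwise. Apply Lemma~\ref{Lem:Key} with $L=(r+1)t$ and $\phi_j=\min\{1,(L-j)/t\}$. Since $b_j\leq h_{j+1}$ we get
\[\rho^2H(rt)\leq\frac2{t^2}\bigl(H(L)-H(rt)\bigr),\]
and therefore $H(L)\geq3H(rt)$.

Since $(t+1)^r\leq\binom{rt+r}{r}$, either hypothesis on $r$ gives $H(rt)\leq\binom{rt+r}r$. Applying Lemma~\ref{Lem:Macaulay} $t$ times yields $H(L)\leq(1+1/t)^tH(rt)<3H(rt)$, a contradiction.
\end{proof}

We can now prove our main result.

\begin{theorem*}[{\bf A}] If $1\leq k\leq\pi/\Delta$ then $D_+(n,k,\Delta)=k$. If $k\geq \pi/\Delta$ then
\[D_+(n,k,\Delta)\asymp\frac1\Delta\min\left\{n,\ \frac{\log k}{\log(1/\Delta)}\right\}.\]
\end{theorem*}
\begin{proof} We use Lemma~\ref{Lem:Pairs} throughout. The polynomial $\prod_{x\in\supp(\mu)}(1-\langle x,y\rangle)$ is nonnegative on the sphere and vanishes exactly on $\supp(\mu)$, so $D_+\leq k$. If $k\leq\pi/\Delta$ then the regular $2k$-gon is a $\Delta$-code, and the measure with alternating weights $\pm1$ on it annihilates degree $k-1$. This proves the first claim.

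Let $k\geq\pi/\Delta$, so that $\log k/\log(1/\Delta)\geq1$. The upper bound is Theorem~\ref{Thm:Supports} with $r=\min\{n,\lceil\log k/\log(t+1)\rceil\}$.

If $k<(3/\rho)^2$ then the minimum in the statement is at most $3$. The lower bound follows because $D_+$ is nondecreasing in $k$ and is thus at least $\lfloor\pi/\Delta\rfloor$. If $k\geq(3/\rho)^2$, apply Lemma~\ref{Lem:Dense} with $\eta=\rho$ and
\[s=\min\left\{n,\left\lfloor\frac{\log k}{\log(3/\rho)}\right\rfloor\right\}-1\asymp\min\left\{n,\frac{\log k}{\log(1/\Delta)}\right\}.\]
The code $B$ has at most $k$ points. By part (1) of the lemma it carries a nonzero signed measure which annihilates degree $2d_0$. Its positive and negative parts show that $D_+>2d_0\geq4\epsilon s/\Delta$.
\end{proof}

Recall that a Kostlan-Shub-Smale polynomial of degree $d$, in the sense of~\cite{GHJV}, has independent nondegenerate Gaussian coefficients on all monomials of degree at most $d$. The passage from (1) to (2) below follows the sum of squares arguments of~\cite{KMO} and~\cite[Theorem 1.2]{GHJV2}.

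\begin{corollary}\label{Cor} Let $d\geq D_+(n,k,\Delta)$. The following statements hold:
\begin{enumerate}
\item Every function on a $\Delta$-code in $S^{n-1}$ with at most $2k+1$ points is the restriction of a polynomial of degree at most $d$.
\item Let $\mu$ be a positive measure whose support is a $\Delta$-code with at most $k$ points. Among all signed measures on $S^{n-1}$ with the same moments of degree at most $2d+1$, it is the only one of least total variation.
\item Let $P_0,\dots,P_k$ be independent Kostlan-Shub-Smale polynomials of degree $d$ and let $C$ be a $\Delta$-code in $S^{n-1}$. Almost surely, the moment matrix of the polynomials $1$ and $P_aP_b$ recovers every positive measure on $C$ with at most $k$ atoms.
\end{enumerate}
\end{corollary}
\begin{proof} If (1) fails then some nonzero signed measure on the code annihilates degree $d$. One of its two parts has at most $k$ atoms, contrary to Lemma~\ref{Lem:Pairs}.

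In (2) and (3), a competitor with the same total mass and no larger total variation is positive. For (2) let $X=\supp(\mu)$ and let $l_x$, $x\in X$, be Lagrange polynomials for $X$ given by (1). The polynomial
\[\Bigl(1-\sum_{x\in X}l_x(y)\Bigr)^2+\sum_{x\in X}l_x(y)^2(1-\langle x,y\rangle)\]
is nonnegative on the sphere and vanishes exactly on $X$. So the competitor is supported on $X$, and the $l_x$ determine its weights.

For (3), by (1) it is almost sure that the span of the $P_a$ interpolates all functions on every subset of $C$ with at most $k+1$ points. Enlarge the support of the measure to a set $X\subseteq C$ with $\min\{k,|C|\}$ points. Some combination of the $P_a$ vanishes on $X$ and nowhere else on $C$, and its square forces the competitor to be supported on $X$. The squares of Lagrange functions for $X$ in the same span determine the weights.
\end{proof}

\section{The second term of the recovery degree.}\label{Sec:Second}

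We now use a cosine as the test sequence in Lemma~\ref{Lem:Key}, and Lemma~\ref{Lem:Real} in place of Lemma~\ref{Lem:Macaulay}.

\begin{theorem*}[{\bf B}] If $n\geq3$ and $\pi/\Delta\leq k\leq 1/(2\Delta^2)$ then
\[D_+(n,k,\Delta)=\frac{\pi}{\Delta}+\frac{k\Delta}{\pi}+O\left(1+k^2\Delta^3\right).\]
\end{theorem*}
\begin{proof} {\it Lower bound.} Let $p:=\lfloor k\Delta/\pi\rfloor$, so that $p\geq1$ and $p\Delta\leq1/(2\pi)$. Let $q$ be the largest integer with
\[\cos(p\Delta/2)\sin(\pi/(2q))\geq\sin(\Delta/2).\]
Then $p\leq q\leq\pi/\Delta$ and $q=\pi/\Delta-O(1+p^2\Delta)$. Consider the points of $S^2$ with latitudes $\psi_a=(a-\frac{p+1}2)\Delta$ for $1\leq a\leq p$ and longitudes $\pi l/q$ for $0\leq l<2q$. By the choice of $q$ they form a $\Delta$-code. Put $z_a:=\sin\psi_a$ and give the point $(a,l)$ the weight
\[\frac{(-1)^l}{\cos^q\psi_a\prod_{a'\neq a}(z_a-z_{a'})}.\]

We claim that this measure annihilates degree $q+p-2$. It is enough to test the functions $(x_1+\mathrm ix_2)^\alpha(x_1-\mathrm ix_2)^\beta x_3^\gamma$ with $\alpha+\beta+\gamma\leq q+p-2<3q$. The sum over $l$ vanishes unless $|\alpha-\beta|=q$. In that case the function agrees on $S^2$ with $(x_1\pm\mathrm ix_2)^qf(x_3)$, where $\deg f\leq p-2$. Its integral is $2q$ times the divided difference of $f$ at $z_1,\dots,z_p$, which is zero.

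Exactly $pq\leq k$ weights have each sign. By Lemma~\ref{Lem:Pairs} we get $D_+\geq q+p-1$, which is the required bound.

\smallskip
{\it Upper bound.} Define
\[T:=2\left\lceil\frac\pi{4\Delta}\right\rceil,\qquad\omega:=\frac\pi{2T}\leq\Delta,\qquad a:=\left\lceil\frac k{4T}+\frac{5k^2}{T^3}\right\rceil+1,\qquad L:=a+T.\]
Then $2L-1\leq\pi/\Delta+k\Delta/\pi+O(1+k^2\Delta^3)$. Suppose that $D_+>2L-1$, and let $\mu,\nu$ be given by Lemma~\ref{Lem:Pairs}.

Put $\phi_j:=1$ and $w_j:=0$ for $0\leq j<a$. For $0\leq i\leq T$ put
\[\phi_{a+i}:=\cos(\omega i),\qquad w_{a+i}:=\sin^2(\omega i+\omega/2).\]
The sequence $w_0,\dots,w_L$ is nondecreasing, with $w_L=w_{L-1}$. Hence for $j<L$
\[2(\phi_j-\phi_{j+1})^2=8\sin^2(\omega/2)\,w_j\leq\rho^2(w_j+w_{j+1}).\]
Lemma~\ref{Lem:Key}, including the inequalities $b_{j-1}+b_j\leq h_j$, now gives
\begin{equation}\label{Eq:Neg}
\sum_{j=0}^Lh_ju_j\leq0,\qquad\text{where }u_j:=\phi_j^2-w_j.
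\end{equation}

The sequence $u$ is nonincreasing. It equals $1$ for $j<a$, and
\[u_{a+i}=\cos(\omega/2)\cos(2\omega i+\omega/2).\]
So it is positive before the index $j_0:=a+T/2$ and negative from $j_0$ to $L$. We have $|u_j|\geq1/2$ for $j_0+T/4\leq j\leq L$, so the mean of $|u_{j_0}|,\dots,|u_L|$ is at least $1/4$. Pairing complementary angles gives
\[\sum_{j=0}^Lu_j=a+\frac{T+1}2-\frac T2-w_L\geq a-\frac12.\]

Let $E:=h_{j_0}$. By Lemma~\ref{Lem:Real},
\begin{equation}\label{Eq:Before}
h_j\geq E-(E-2j-1)_+\ \text{ for }j\leq j_0,\qquad\text{and}\qquad\sum_{j\geq0}(E-2j-1)_+\leq\frac{E^2}4.
\end{equation}
If $E>2j_0$ then $k\geq\sum_{j\leq j_0}(2j+1)>T^2/4>1/(2\Delta^2)$, contrary to our hypothesis. So $E\leq2j_0$. This has two consequences. First, \eqref{Eq:Before} gives $k\geq Ej_0-E^2/4\geq ET/4$. Second, by Lemma~\ref{Lem:Real} the numbers $E-h_j$ are nonnegative and nondecreasing for $j\geq j_0$. Note also that $E\neq0$, since otherwise the sum in \eqref{Eq:Neg} would be at least $h_0u_0=1$.

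Let $\Gamma:=\sum_{j=j_0}^L(E-h_j)$. Chebyshev's sum inequality gives $\sum_{j=j_0}^L(E-h_j)|u_j|\geq\Gamma/4$. Together with \eqref{Eq:Neg} and \eqref{Eq:Before} this yields
\[0\geq E\left(a-\frac12\right)-\frac{E^2}4+\frac\Gamma4.\]
It follows that $E\geq4a-2$ and $\Gamma\leq E^2$. Finally,
\[k\geq\sum_{j=0}^Lh_j\geq ET-\frac{E^2}4-\Gamma\geq ET-\frac54E^2\geq ET-\frac{20k^2}{T^2}.\]
Thus $4a-2\leq E\leq k/T+20k^2/T^3$, which contradicts the definition of $a$.
\end{proof}

\section{Signed measures and the restricted isometry property.}\label{Sec:RIP}

We begin with the upper bounds. Theorem~\ref{Thm:Supports} with $r=n$ bounds $D_+$ independently of $k$. By Corollary~\ref{Cor}(1), the identity is therefore a moment matrix of degree $O(n/\Delta)$ on every $\Delta$-code, as also follows from~\cite{Kunis}. Hence
\begin{equation}\label{Eq:Interp}
D_\pm\leq\Drip=O(n/\Delta).
\end{equation}
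The remaining upper bounds are coherence arguments.

\begin{lemma}\label{Lem:Upper} For $k\geq2$ we have
\[D_\pm=O\left(\frac{\log k}\Delta\right)\qquad\text{and}\qquad\Drip=O\left(\min\left\{\frac{\sqrt{n\log k}}\Delta,\frac{\log k}{\Delta^2}\right\}\right).\]
\end{lemma}
\begin{proof} Let $\ell=\lceil4/\rho\rceil$ and $p=\lceil\log_4(4k)\rceil$. By \eqref{Eq:Fejer}, $K_\ell(\langle x,y\rangle)^p\leq1/(4k)$ for distinct points $x,y$ of a $\Delta$-code. If $\sigma$ is a signed measure on the code which annihilates degree $p\ell$, it follows that $|\sigma(x)|\leq\|\sigma\|_1/(4k)$ for all $x$. For $c$ with at most $k$ atoms we get $\|c+\sigma\|_1\geq\|c\|_1+\|\sigma\|_1/2$. So the matrix of all monomials of degree at most $p\ell$ recovers $c$.

For the second bound, call a univariate polynomial $\kappa$ {\it admissible} if $\kappa(1)=1$ and $\kappa(\langle x,y\rangle)=\sum_if_i(x)f_i(y)$ on the sphere for finitely many polynomials $f_i$ of degree at most $\deg\kappa$. Products and convex combinations of admissible polynomials are admissible. Suppose that $\kappa$ is admissible and that
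\begin{equation}\label{Eq:Coherence}
|\kappa(\cos\theta)|\leq\frac1{8k}\quad\text{for }\Delta\leq\theta\leq\pi.
\end{equation}
By Gershgorin's theorem, the moment matrix of the $f_i$ then has $\delta_{2k}\leq1/4$. The Kostlan-Shub-Smale covariance $\kappa(t)=(\frac{1+t}2)^d$ satisfies \eqref{Eq:Coherence} with $d=O(\Delta^{-2}\log k)$, as in~\cite{GHJV}.

It remains to prove the bound $O(\sqrt{n\log k}/\Delta)$. Now put $p:=\lceil\log_2(16k)\rceil$. If $n<p+4$ the bound follows from \eqref{Eq:Interp}, so assume $n\geq p+4$. Let $G_j$ be the Gegenbauer polynomials of $S^{n-1}$, normalized by $G_j(1)=1$. They are admissible by the addition formula and they satisfy Laplace's formula~\cite[Chapter 2]{AH}
\[G_j(\cos\theta)=\gamma_n\int_{-1}^1(\cos\theta+\mathrm iu\sin\theta)^j(1-u^2)^{(n-4)/2}\,du,\]
where $\gamma_n$ normalizes the weight to total mass one.

We first show that there are absolute constants $c_1,c_2>0$ such that
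\begin{equation}\label{Eq:Gegenbauer}
|G_j(\cos\theta)|\leq c_2\exp\left(-c_1\min\left\{n,\frac{j^2\sin^2\theta}n\right\}\right).
\end{equation}
By parity we may assume $0<\theta\leq\pi/2$. Put $v:=(n-4)/2$ and note that $n/4\leq v\leq n/2$ because $n\geq9$. Let $\tau:=\frac1{10}\min\{1,j\sin\theta/v\}$ and move the path of integration to the parabola $u=x+\mathrm i\tau(1-x^2)$, $-1\leq x\leq1$. On this path $|du|\leq2\,dx$ and
\[|1-u^2|=(1-x^2)\sqrt{(1+\tau^2(1+x)^2)(1+\tau^2(1-x)^2)}\leq(1-x^2)e^{2\tau^2}.\]
Write $y=1-x^2$. Since $y^2\leq y$ and $\tau\leq1/10$,
\begin{align*}
|\cos\theta+\mathrm iu\sin\theta|^2&=(\cos\theta-\tau y\sin\theta)^2+x^2\sin^2\theta\\
&\leq1-y\sin\theta\left(2\tau\cos\theta+(1-\tau^2)\sin\theta\right)\leq1-2\tau y\sin\theta.
\end{align*}
As $j\sin\theta\geq10\tau v$, the integrand has absolute value at most
\[e^{-10v\tau^2(1-x^2)}e^{2v\tau^2}(1-x^2)^v\leq e^{-8v\tau^2}e^{-9vx^2/10}.\]
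Integrating and using $\gamma_n=O(\sqrt n)$ proves \eqref{Eq:Gegenbauer}.

Let $j:=\lceil\sqrt{np}/\sin\Delta\rceil$. For $\Delta\leq\theta\leq\pi/2$, the estimate \eqref{Eq:Gegenbauer} gives $|G_j(\cos\theta)|\leq c_2e^{-c_1p}$. Since $\Drip$ is nondecreasing in $k$, we may assume that $k$ exceeds an absolute constant, so that this is at most $e^{-c_1p/2}$. The admissible polynomial
\[\kappa(t):=\left(\frac{1+t}2\right)^pG_j(t)^{\lceil2/c_1\rceil}\]
then satisfies \eqref{Eq:Coherence}. Indeed, both factors have absolute value at most one, the second is at most $e^{-p}$ for $\Delta\leq\theta\leq\pi/2$, and the first is at most $2^{-p}$ for $\theta\geq\pi/2$. Its degree is $O(\sqrt{n\log k}/\Delta)$.
\end{proof}

The lower bound for $\Drip$ comes from products of codes. A product of $b$ codes reduces the separation by a factor $\sqrt b$ only, while the degree of a polynomial must be shared among $b$ factors.

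\begin{lemma}\label{Lem:Product} Let $B\subseteq S^s$ and $d_0$ be as in Lemma~\ref{Lem:Dense}, let $b\geq1$ and let $k\geq k_0^s$. Every moment matrix $M$ of degree $d\leq bd_0/2$ on the code $b^{-1/2}B^b\subseteq S^{b(s+1)-1}$ satisfies $\delta_k(M)>1/2$.
\end{lemma}
\begin{proof} Suppose that $\delta_k(M)\leq1/2$. Give $B$ the counting measure and write $\RR^B=\bigoplus_jW_j$, as in the proof of Lemma~\ref{Lem:Key}. Let $\Pi$ be the orthogonal projection of $\RR^B$ onto the polynomials of degree at most $d_0$. Let $\Pi^{(i)}$ denote $\Pi$ acting on the $i$-th factor of $(\RR^B)^{\otimes b}$.

Each row $f$ of $M$ lies in the orthogonal sum of the spaces $W_{j_1}\otimes\cdots\otimes W_{j_b}$ with $\sum j_i\leq d$. In each of them at least half of the indices satisfy $j_i\leq d_0$. Therefore $\sum_i|\Pi^{(i)}f|^2\geq\frac b2|f|^2$.

Sum this inequality over the rows. By averaging, we can choose $i$ and fix all coordinates in $B^b$ except the $i$-th so that the following holds. If $v(x)\in\RR^m$, $x\in B$, are the corresponding columns of $M$, and $v_0:=\Pi v$ is their componentwise projection, then
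\[\Lambda:=\sum_{x\in B}|v_0(x)|^2\geq\frac12\sum_{x\in B}|v(x)|^2\geq\frac{|B|}4.\]

Consider the square matrix indexed by $B$ with entries
\[Z(x,y):=\langle v(x),v_0(y)\rangle\,g(x,y).\]
Its rows are polynomials of degree at most $2d_0$ in $y$, so $\rank Z<|B|/16$ by Lemma~\ref{Lem:Dense}(1). Since $g(x,x)=1$ and $\Pi$ is an orthogonal projection, $\tr Z=\Lambda$.

Fix $y\in B$. There are at most $k$ columns $v(x)$ with $x\in U_y$, so they form a matrix of squared operator norm at most $3/2$. Each of the other columns has squared length at most $3/2$. By Lemma~\ref{Lem:Dense}(2) and $0\leq g\leq1$,
\[\sum_{x\in B}Z(x,y)^2\leq\frac32|v_0(y)|^2+\frac32\cdot\frac13|v_0(y)|^2=2|v_0(y)|^2.\]
The Cauchy-Schwarz inequality for the singular values of $Z$ now gives
\[\rank Z\geq\frac{(\tr Z)^2}{\|Z\|_{\HS}^2}\geq\frac\Lambda2\geq\frac{|B|}8,\]
a contradiction.
\end{proof}

\begin{theorem*}[{\bf C}] For $k\geq k_0$ we have
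\[D_\pm(n,k,\Delta)\asymp\frac{\min\{n,\log k\}}{\Delta}\]
and
\[\Drip(n,k,\Delta)\asymp\min\left\{\frac n\Delta,\ \frac{\sqrt{n\log k}}{\Delta},\ \frac{\log k}{\Delta^2}\right\}.\]
\end{theorem*}
\begin{proof} The upper bounds are \eqref{Eq:Interp} and Lemma~\ref{Lem:Upper}. For the lower bounds let
\[s:=\min\left\{n-1,\left\lfloor\frac{\log k}{\log k_0}\right\rfloor\right\}\asymp\min\{n,\log k\}.\]

For $D_\pm$, apply Lemma~\ref{Lem:Dense} with $\eta=\rho$. Let $\sigma\neq0$ be a signed measure on $B$ which annihilates degree $2d_0$, and let $x$ maximize $|\sigma(x)|$. The measure $\sigma'(y):=g(x,y)\sigma(y)$ annihilates degree $d_0$ and satisfies
\[\sum_{y\notin U_x}|\sigma'(y)|\leq\frac{|\sigma(x)|}3<\sum_{y\in U_x}|\sigma'(y)|.\]
The restriction of $\sigma'$ to $U_x$ has at most $k$ atoms. The restriction of $-\sigma'$ to $B\setminus U_x$ has the same moments of degree at most $d_0$ and smaller $\ell_1$ norm. Hence $D_\pm>d_0\geq2\epsilon s/\Delta$.

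For $\Drip$, let
\[b:=\min\left\{\left\lfloor\frac n{s+1}\right\rfloor,\left\lfloor\frac{\epsilon^2}{\rho^2}\right\rfloor\right\}\geq1\]
and apply Lemma~\ref{Lem:Dense} with $\eta=\sqrt b\,\rho\leq\epsilon$. Then $b^{-1/2}B^b$ is a $\Delta$-code in $S^{n-1}$. Since $\sqrt2-1<1/2$, Lemma~\ref{Lem:Product} gives
\[\Drip>\frac{bd_0}2\geq\frac{\epsilon s\sqrt b}{\rho}\asymp\min\left\{\frac{\sqrt{sn}}\Delta,\frac s{\Delta^2}\right\}\asymp\min\left\{\frac n\Delta,\frac{\sqrt{n\log k}}\Delta,\frac{\log k}{\Delta^2}\right\}.\qedhere\]
\end{proof}

\begin{remark} The degree $O(\Drip)$ is compatible with the number of measurements in~\cite{GHJV}. The matrices constructed for \eqref{Eq:Interp} and for the second part of Lemma~\ref{Lem:Upper} have $\delta_{2k}\leq1/4$. For $N\geq2k$, multiply one of them on the left by a normalized Gaussian matrix with $O(k\log(N/k))$ rows. The degree does not increase, and the covering argument of~\cite{BDDW} gives $\delta_{2k}<\sqrt2-1$ with high probability. We do not know whether $O(k\log(N/k))$ polynomials of degree $O(D_+)$ always suffice for the recovery of positive measures.
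\end{remark}

\end{document}
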